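# Importance Sampling for Convex Normal Tails: How Many Nearest Points Are Needed?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many small error and failure probabilities take the form

$$\theta=\int_A\phi(x)\,dx, \tag{1}$$

where $\phi$ is the standard normal density on $R^p$ and $A$ is a closed convex set far from the origin. Importance sampling draws $X$ from a density $g$ and reports $\phi(X)I(X\in A)/g(X)$. The number of replicates needed for a given relative accuracy is proportional to the squared coefficient of variation

$$cv^2(g)=\frac1{\theta^2}\int_A\frac{\phi(x)^2}{g(x)}\,dx-1. \tag{2}$$

Iyengar [8] builds $g$ from a single optimization. He finds the point $a$ of $A$ nearest the origin, and takes $g$ exponential along $a$ and normal across it. He remarks that $cv^2$ then tends to zero if $A-a$ is a cone, but this is not so in general. Write points as $(x_1,y)$ with $y\in R^{p-1}$. For the cone $\{x_1\ge t+|y|\}$, his sampler lands in $A$ with probability of order $t^{1-p}$, so $cv^2$ grows at least like $t^{p-1}$. The point $a$ locates the mass but does not give its shape.

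The routine that finds $a$ can also find the point of $A$ nearest any other point. We ask how many calls to it are needed to build a good sampling density when nothing else is known about $A$.

Fix $p\ge2$ and a target value for $cv^2$. For sets at distance $t$ that contain a ball of fixed radius within distance $O(t)$ of the origin, the worst-case number of calls has exact order $\log\log t$. No smoothness is assumed, and randomization does not change the order. For deterministic procedures we also find the constant. The number of calls is

$$(1+o(1))\,\frac{p}{\log p}\,\log\log t, \tag{3}$$

where first $t\to\infty$ and then $p\to\infty$. The upper bound extends to every closed convex set with an interior point, with $t$ replaced by the reciprocal of the Mills' ratio defined in [8].

Earlier estimators with bounded or vanishing relative error use more information about $A$. They use explicit linear constraints ([3]), the geometry of the set or of its cross sections ([1],[10]), or the curvature of a smooth boundary ([9],[12]). The closest counts of calls concern log-concave densities with condition number $\kappa$. Sampling from values and gradients takes order $\log\log\kappa$ calls in one dimension ([5]), but order $\log\kappa$ calls in every higher fixed dimension ([4]). We show that proximal calls, the analogue of nearest points, restore the doubly logarithmic upper bound in every fixed dimension.

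Our results are asymptotic in fixed dimension. The lower-order terms grow rapidly with $p$, and we do not know whether randomization can improve the factor $p/\log p$.

Section 2 sets up the notation and a basic test. Section 3 searches one direction at a time, which already gives the order $\log\log t$. Section 4 searches all directions together and gives (3). Section 5 contains the remaining proofs.

## 2 Notation and Preliminaries

Throughout, $p\ge2$ and $A\subset R^p$ is closed and convex with an interior point. A *call* at $z$ returns the point $\Pi(z)$ of $A$ nearest $z$ in Euclidean distance. In particular it tests whether $z\in A$. A *procedure* makes calls, each depending on the earlier answers, and then returns a density $g$. Exact arithmetic is free, and we do not count the one membership test that each later replicate requires. Positive constants $c_p,C_p$ depend only on $p$ and may change from line to line. The coordinate vectors are $e_j$.

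Let $Z$ have density $\phi$. By the Cauchy–Schwarz inequality, for every measurable $E$,

$$1+cv^2(g)\ge P(Z\in E\mid Z\in A)^2\Big/\int_Eg. \tag{4}$$

Put $a=\Pi(0)$ and

$$V(x)=a'x+|x|^2/2\quad(x\in A-a),\qquad V(x)=\infty\quad\text{otherwise}. \tag{5}$$

Then $V$ is closed and convex, $V(0)=0$, and $V(x)\ge|x|^2/2$. Iyengar's Mills' ratio $M$, and the quantity $T\ge1$ that governs our counts, are

$$M=\frac{\theta}{\phi(a)}=\int e^{-V},\qquad T=\log\log(16+1/M). \tag{6}$$

The convex set $S=\{V\le1\}$ lies in the ball of radius $\sqrt2$, and

$$x/\max(1,V(x))\in S\quad\text{whenever }V(x)<\infty. \tag{7}$$

Thus $\{V\le s\}\subset sS$ for $s\ge1$, and integrating over level sets gives

$$e^{-1}\,\mathrm{vol}(S)\le M\le(1+p!)\,\mathrm{vol}(S). \tag{8}$$

Suppose $A$ contains a ball of radius $r$ inside $\{|x|\le R\}$, where $R\ge1$. By (7), $S$ contains a ball of radius $r/R^2$, so

$$M\ge c_p(r/R^2)^p. \tag{9}$$

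Our lower bounds hold already for the class $\mathcal K_t$ of closed convex sets satisfying

$$\{x_1\ge t+|y|^2\}\subset A\subset\{x_1\ge t\}. \tag{10}$$

For these sets $a=te_1$ is known in advance, and (9) gives $T\le\log\log t+C_p$ for $t\ge3$.

We use calls in the following way. For a vector $v$, the point $x=\Pi(v)-a$ maximizes $v'x-V(x)$.

- If the maximum is at most 1, we say that the *test* of $v$ is *low*. Then $v'x\le2$ on all of $S$.
- Otherwise the test is *high*, and (7) gives a *witness* $\bar x\in S$ with $v'\bar x>1$.

The *two-sided test* of $v$ at level $u$ tests both $e^{-u}v$ and $-e^{-u}v$, and is high if either test is. It shows that

$$\max_S|v'x|\le2e^u\ \text{ (low)},\qquad\text{or gives }\bar x\in S\text{ with }|v'\bar x|>e^u\ \text{ (high)}. \tag{11}$$

Tests concern linear functionals, so they are available in any linear coordinates.

## 3 The Univariate Search

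Call a nonsingular matrix $F$ a *frame* if

$$\|Fx\|_\infty\le1\text{ on }S,\qquad|\det F|\,\mathrm{vol}(S)\ge\frac1{(2e)^p\,p!}. \tag{12}$$

A frame gives a sampling density made of independent double exponentials:

$$g_F(x)=(2p)^{-p}\,|\det F|\exp\bigl(-\|F(x-a)\|_1/p\bigr). \tag{13}$$

**Proposition 1:** *If $F$ is a frame, then $\phi/g_F\le C_p\theta$ on $A$, so $cv^2(g_F)\le C_p$. For each $\epsilon>0$, a further $C_{p,\epsilon}$ calls give an everywhere positive density $g$ with $cv^2(g)\le\epsilon$. It is a mixture of $g_F$ and a histogram.*

It remains to find a frame. Let $D$ be the convex hull of $S\cup(-S)$. We say that $D$ is *bracketed with exponents* $(L_1,\dots,L_p)$ if we know linear coordinates in which

$$\prod_j[-e^{-L_j},e^{-L_j}]\subset D\subset[-1,1]^p. \tag{14}$$

**Proposition 2:** *(i) With no prior knowledge of $A$, at most $C_p(1+\log T)$ calls bracket $D$ with all exponents equal to a number $L$ satisfying $1\le\log L\le T+C_p$.*

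*(ii) Given a bracket whose exponents are at most $L$, where $L\ge1$, at most $2p\log_2L+C_p$ calls find a frame.*

Part (ii) combines the successive orthogonal directions of Betke and Henk [2] with the bisection over scales used in [5]. Work in the coordinates of (14). Having found $x^{(1)},\dots,x^{(j-1)}\in S$, choose a unit vector $v_j$ orthogonal to them. Its two-sided test must be high at level $-\lceil L\rceil-1$ and low at level $p$. Bisection finds an integer $u$ such that the test is high at $u$ and low at $u+1$. The witness $x^{(j)}$ at level $u$ satisfies

$$\max_S|v_j'x|\le2e\,|v_j'x^{(j)}|.$$

Let $F$ have rows $v_j'/(2e|v_j'x^{(j)}|)$, and let $X$ have columns $x^{(j)}$. Then $FX$ is triangular with diagonal entries $\pm1/(2e)$. Since $0\in S$, we also have $\mathrm{vol}(S)\ge|\det X|/p!$. This proves (12), which is unaffected by a linear change of coordinates.

This simple procedure reaches $cv^2\le\epsilon$ after at most

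$$\frac{2p}{\log2}\,T+C_p\log T+C_{p,\epsilon} \tag{15}$$

calls. The order in $T$ cannot be improved, even when only one width of $A$ is unknown.

**Proposition 3:** *There is an absolute constant $t_0$ with the following property. Let $t\ge t_0$, and let a procedure, possibly randomized, make at most $(\log\log t)/20$ calls. Then for some $A\in\mathcal K_t$, its output satisfies $cv^2(g)\ge(\log t)^{0.3}$ with probability at least $1/4$.*

## 4 The Multivariate Search

The procedure above spends two calls on each bit of each width. We can do better by testing a functional that involves all coordinates, each near the upper end of its possible range. A high test then names a coordinate whose range shrinks by a large factor, while a low test should shrink every range a little. Balancing these outcomes leads to the constant

$$\mu_p=\min_{k=2,3,\dots}\Bigl(2k+\frac p{\log k}\Bigr). \tag{16}$$

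The difficulty is that a low test bounds one linear combination on one side, which need not bound any single coordinate. We separate the ranges widely, accept low tests provisionally, and check them from time to time. The check can fail only twice for each coordinate. Finding the largest of several numbers by threshold questions is studied in [6]; here we must also control cancellation between coordinates.

**Proposition 4:** *There is a constant $\ell_p\ge1$ with the following property. Let $\Lambda\ge5$, $\ell\ge\ell_p$, and $L_j=\ell\Lambda^{p+1-j}$ for $1\le j\le p+1$. If $D$ is bracketed with exponents $(L_1,\dots,L_p)$, then at most $\mu_p\log\Lambda+C_p\sqrt{\log\Lambda}$ calls bracket it with exponents $(5L_2,\dots,5L_{p+1})$.*

Repeating this step gives our upper bound.

**Theorem 1:** *For each $p\ge2$ and $\epsilon>0$ there is a deterministic procedure which, for every closed convex $A\subset R^p$ with an interior point, returns an everywhere positive density $g$ with $cv^2(g)\le\epsilon$ after at most*

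$$\mu_pT+C_pT^{2/3}+C_{p,\epsilon} \tag{17}$$

*calls. The procedure does not need to know $T$.*

To see this, take $L$ from Proposition 2(i), and put $\tau=\log L$ and $\Lambda=5\exp(\tau^{2/3})$. Exponents may always be increased, so we can start with $\ell=L$. Apply Proposition 4 as long as $\ell\ge\ell_p$. Each application lowers $\log\ell$ by $\tau^{2/3}$ and costs at most $\mu_p\tau^{2/3}+C_p\tau^{1/3}$ calls. There are at most $\tau^{1/3}+1$ applications. Afterwards all exponents are at most $\ell_p\Lambda^p$, so Proposition 2(ii) finds a frame with $C_p\tau^{2/3}$ more calls. Since $\tau\le T+C_p$, Proposition 1 gives (17).

An answer consists of $p$ exact real numbers, so one might hope to extract much more from it. The next result shows that a deterministic procedure cannot.

**Theorem 2:** *Let $p\ge2$ and $t\ge t_0$, with $t_0$ a sufficiently large absolute constant. If a deterministic procedure makes at most $N$ calls on each set in $\mathcal K_t$, then for some $A\in\mathcal K_t$ its output satisfies*

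$$1+cv^2(g)\ge\frac{c_p}{(32p)^N}\Bigl(\frac{\log t}{\log\log t}\Bigr)^{p-1}. \tag{18}$$

Let $N_p(t,\epsilon)$ be the least number of calls with which a deterministic procedure can guarantee $cv^2\le\epsilon$ on $\mathcal K_t$. For every fixed $\epsilon>0$, large or small, the two theorems give

$$\frac{p-1}{\log(32p)}\le\liminf_{t\to\infty}\frac{N_p(t,\epsilon)}{\log\log t}\le\limsup_{t\to\infty}\frac{N_p(t,\epsilon)}{\log\log t}\le\mu_p. \tag{19}$$

Taking $k=\lceil p/\log^2p\rceil$ in (16) shows that both ends are $(1+o(1))p/\log p$ as $p\to\infty$. This is the precise form of (3).

**Example 1:** Let $A=tA_0$ or $A=A_0+tv$, where $A_0$ is any fixed closed convex set with an interior point. By (9), $T\le\log\log t+O(1)$. If $\epsilon$ decreases slowly enough with $t$, Theorem 1 gives an unbiased estimator with $cv^2\to0$ after $(\mu_p+o(1))\log\log t$ calls. This includes the cone of Section 1, and sets whose boundary has no asymptotic expansion at $a$.

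**Example 2:** Let $U$ have Hessian between $I$ and $\kappa I$, with minimum $U(0)=0$. A *proximal call* at $v$ returns the minimizer $x$ of $U(x)+|x-v|^2/2$, together with $U(x)$. This $x$ maximizes $v'x-V(x)$ for $V=U+|x|^2/2$. Our construction of a frame uses only such maximizers, the properties listed after (5), and $M=\int e^{-V}>0$. Here $M\ge(2\pi/(\kappa+1))^{p/2}$, so for fixed $p$ a frame costs at most $(\mu_p+o(1))\log\log\kappa$ proximal calls. Since $V/2\le U\le V$, relations (7), (8) and (12) give

$$e^{-U(x)}\le\exp\Bigl(\frac12-\frac{\|Fx\|_1}{2p}\Bigr),\qquad\int e^{-U}\ge\frac{c_p}{|\det F|}.$$

Rejection sampling then yields exact draws from the density proportional to $e^{-U}$, at an expected cost of at most $C_p$ values of $U$ each. From values and gradients alone, even one draw within a small fixed total variation distance needs order $\log\kappa$ calls for every $p\ge2$ ([4]).

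## 5 Appendix

**Proof of Proposition 1:** Put $f(u)=\exp(-V(F^{-1}u))$ and $b(u)=\exp(1-\|u\|_1/p)$. By (7) and (12), $\|Fx\|_\infty\le1+V(x)$, so $f\le b$. By (8) and (12), $I_f=\int f=|\det F|M\ge c_p$. In the variable $u=F(x-a)$, the conditional density of $Z$ given $A$ is $f/I_f$, and $g_F$ becomes $b/\int b$. This proves the first assertion.

Cut $[-r,r]^p$ into $n^p$ equal cells. Let $\hat f$ equal, on each cell, the value of $f$ at its center, and let it vanish outside the cube. This takes $n^p$ calls. Each level set $\{f>s\}$ is convex, so its boundary meets at most $C_pn^{p-1}$ cells. Integrating over $0<s<1$,

$$\int|f-\hat f|\le\Delta:=\frac{C_pr^p}{n}+\int_{\|u\|_\infty>r}b.$$

Take $g$ proportional to $\hat f+\sqrt\Delta\,b$ in the variable $u$; this is a defensive mixture in the sense of [7]. Since $f^2\le f\hat f+b|f-\hat f|$,

$$1+cv^2(g)\le I_f^{-2}\,\bigl(I_f+\sqrt\Delta\bigr)\Bigl(I_f+\Delta+\sqrt\Delta\int b\Bigr).$$

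Choosing $r$ and then $n$, in terms of $p$ and $\epsilon$ only, makes this at most $1+\epsilon$. ∎

**Proof of Proposition 2(i):** For an integer $i\ge1$, define trial $i$ as follows. For $j=1,\dots,p$, take a unit vector orthogonal to the witnesses already found in this trial, and test it two-sidedly at level $-e^i$. The trial fails as soon as a test is low.

If it fails, $S$ lies in a slab of width $4\exp(-e^i)$. Then (8) gives $M\le C_p\exp(-e^i)$, so $i\le T+C_p$.

If it succeeds, each witness is at distance at least $\exp(-e^i)$ from the span of the previous ones. Their determinant is therefore at least $\exp(-pe^i)$ in absolute value. As their lengths are at most $\sqrt2$, the set $D$ contains the centered ball of radius $c_p\exp(-pe^i)$. Dividing coordinates by $\sqrt2$ gives a bracket with $L=pe^i+C_p$.

Run trials $1,2,4,\dots$ until one succeeds, and then bisect. After at most $C_p(1+\log T)$ trials we have a successful $i$ such that either $i=1$ or trial $i-1$ failed. Hence $\log L\le T+C_p$. ∎

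**Proof of Proposition 4:** Let $k$ attain (16). We keep signs $s_j$, initially $+1$, and numbers $\alpha_j\le\beta_j$, initially $-L_j$ and $0$, such that

$$|x_j|\ge e^{\alpha_j}\text{ at a known point of }D,\qquad|x_j|\le2e^{\beta_j}\text{ on }D. \tag{20}$$

The $\alpha_j$ only increase and the $\beta_j$ only decrease. We run blocks of tests until $\beta_j-\alpha_j\le2L_{j+1}$ for all $j$.

A block starts with provisional values $b_j=\beta_j$ and has $N_0=\lceil\sqrt{\log\Lambda}\rceil$ steps. At each step let $J=\{j:b_j-\alpha_j>2L_{j+1}\}$; the block ends early if $J$ is empty. Put $u_j=b_j-(b_j-\alpha_j)/(2k)$ and test

$$v=\sum_{j\in J}s_je^{-u_j}e_j.$$

If the test is low, set $b_j=u_j$ for all $j\in J$. If it is high, the witness has $|x_j|>e^{u_j}/p$ for some $j\in J$, and we set $\alpha_j=u_j-\log p$ for that $j$. For $\ell_p\ge k\log p$, this divides $b_j-\alpha_j$ by at least $k$.

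At the end of the block, test $e_j$ two-sidedly at level $b_j$ for each $j$ with $b_j<\beta_j$. If all these tests are low, *accept* the block and set $\beta=b$.

Otherwise *reject* it, and let $j$ be the first index with a high test. For $i<j$ we have $|x_i|\le2e^{b_i}$ on $S$. Consider the low step at which $b_j$ received its final value. At that step $u_j=b_j$. For the other $i\in J$ we had $u_i\ge b_i$ if $i<j$, and $u_i\ge-L_{j+1}$ if $i>j$. Hence on $S$,

$$s_je^{-b_j}x_j\le2+2(j-1)+(p-j)e^{L_{j+1}}\le e^{2L_{j+1}}. \tag{21}$$

The high test lets us raise $\alpha_j$ to $b_j$. We do so, reverse $s_j$, and discard the provisional values. By (21), the old sign satisfies $s_jx_j\le\exp(\alpha_j+2L_{j+1})$ on $S$ from now on. After a second rejection at $j$ this holds for both signs. We then replace $\beta_j$ by $\min(\beta_j,\alpha_j+2L_{j+1})$, and $j$ never enters $J$ again. So (20) is preserved, and at most $2p$ blocks are rejected.

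Along the steps of the accepted blocks, the lengths $b_j-\alpha_j$ never increase, and they start at no more than $\Lambda L_{j+1}$. Each coordinate therefore accounts for at most $1+\log\Lambda/\log k$ of their high steps. A coordinate belonging to $J$ at the last of their low steps belonged to $J$ at all the earlier ones, and each multiplied its length by $1-1/(2k)$. So there are at most $1+2k\log\Lambda$ low steps. The accepted blocks thus contain $G\le\mu_p\log\Lambda+p+1$ steps, and only the last of these blocks can end early. The total number of calls is at most

$$G+2pN_0+2p\,(G/N_0+2p+1)\le\mu_p\log\Lambda+C_p\sqrt{\log\Lambda}.$$

Finally, divide coordinate $j$ by $2e^{\beta_j}\le2$. Then $D\subset[-1,1]^p$, and $D$ contains the points $e^{-L_j}e_j/2$ and known points $x^{(j)}$ with $|x^{(j)}_j|\ge e^{-2L_{j+1}}/2$. Let $X$ be the $p\times2p$ matrix with these columns. Take rows $j,\dots,p$, and the columns $x^{(j)}$ and $e^{-L_i}e_i/2$ for $i>j$. This submatrix is triangular, has norm at most $p$, and has determinant at least $2^{-p}e^{-4L_{j+1}}$ in absolute value. By interlacing, the $j$th smallest of the $p$ singular values of $X$ is at least $(2p)^{-p}e^{-4L_{j+1}}$.

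The set $D$ contains the image of the unit ball under $X/\sqrt{2p}$, and it lies in the ball of radius $\sqrt p$. Rotate to the left singular vectors of $X$ and divide by $\sqrt p$. For $\ell_p$ large, this gives (14) with exponents $5L_{j+1}$. ∎

**Sets used in the lower bounds:** Put $n=p-1$ and $B=(\log t)/3$, with $t$ large. Let $W$ be a finite convex function on $R^n$, even in each coordinate, with $W(0)=0$. Define

$$A_W=\{(x_1,y):x_1\ge t+W(y)/t\}.$$

This set belongs to $\mathcal K_t$ if $W(y)\le t|y|^2$. A call at $(t+z/t,w)$ returns $(t+\max(z,W(y))/t,\,y)$, where $y$ minimizes $|y-w|^2+(W(y)-z)_+^2/t^2$. So $y$ is characterized by

$$w=y+\lambda\xi,\qquad\xi\in\partial W(y),\qquad\lambda=(W(y)-z)_+/t^2. \tag{22}$$

Evenness gives $y_j\xi_j\ge0$. With $\lambda_0=(-z)_+/t^2$, which depends only on the call, we get

$$|w_j|=|y_j|+\lambda|\xi_j|,\qquad\lambda_0\le\lambda\le\lambda_0+W(y)/t^2. \tag{23}$$

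**Lemma 1:** *Suppose $W(r_je_j)=2$ with $0<r_j\le3$ for all $j$. Given $Z\in A_W$, the density of the $y$ part of $Z$ is at least $c_p/\prod r_j$ on the box $|y_j|\le r_j/n$, $j=1,\dots,n$.*

*Proof.* The density is proportional to

$$\int_{W(y)}^\infty\exp\Bigl(-s-\frac{s^2}{2t^2}-\frac{|y|^2}2\Bigr)ds.$$

This is at most $e^{-W(y)}\le\exp(1-\max_j|y_j|/r_j)$, whose integral is at most $C_p\prod r_j$. On the box, $W\le2$ by convexity and $|y|\le3$, so the expression is bounded below by an absolute constant. ∎

**Proof of Proposition 3:** We take $n=1$. For larger $p$, take the product of $A_W$ with $R^{p-2}$; the extra coordinates play no role.

Form a tree of intervals with root $[-B,0]$. The four children of an interval are the second, fourth, sixth and eighth of its nine equal parts. Stop at depth $d=\lfloor\log_9(B/2)\rfloor$, so that all lengths and gaps are at least 2. To $[\alpha,\beta]$ attach the two pairs

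$$(\bar y,\bar\xi)=(e^\alpha,e^{-\beta})\quad\text{and}\quad(e^\beta,e^{-\alpha}).$$

For a path $I_0\supset\dots\supset I_d$, let $W(y)$ be the maximum of $0$ and of $\bar\xi(|y|-\bar y/2)$ over the pairs attached to the path. Then $W(y)\le2e^{2B}y^2\le ty^2$.

These pairs can be ordered so that both entries increase by a factor of at least $e^2$ at each step. Hence each affine piece is the strict maximum near its own $\bar y$. For $I_l=[\alpha,\beta]$ it follows that $W$ depends only on $I_0,\dots,I_l$ where $|y|\notin[e^\alpha,e^\beta]$. Where $|y|\in[e^\alpha,e^\beta]$, we have $|\xi|\in[e^{-\beta},e^{-\alpha}]$ and $W(y)\le e^B$. In the latter case $(\lambda-\lambda_0)|\xi|\le e^{-4B}\le|y|$, and (23) puts $|w|$ between $\max(|y|,\lambda_0|\xi|)$ and three times that number. Therefore

$$\log|w|\in[\alpha,\beta+\log3]\quad\text{or}\quad\log(\lambda_0/|w|)\in[\alpha-\log3,\beta]. \tag{24}$$

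Say that a call *touches* $[\alpha,\beta]$ if (24) holds. A call touches at most two of any four siblings. If it does not touch $I_l$, its answer is determined by $I_0,\dots,I_l$.

Fix the procedure's random numbers and choose the path uniformly. At each call, reveal further intervals of the path until one is not touched or the path ends. The revealed intervals determine all answers, and the rest of the path remains uniform. Each new interval is touched with conditional probability at most $1/2$, so a call reveals at most two intervals on average. For large $t$ there are at most $d/8$ calls. By Markov's inequality, with probability at least $1/2$ there remain at least $4^{d/2}=2^d$ equally likely leaves, all giving the same $g$.

For a leaf $[\alpha,\beta]$, the positive solution of $W(r)=2$ lies in $[e^\alpha,e^\beta]$. The events $E=\{r/2<|y|\le r\}$ are therefore disjoint for distinct leaves. By Lemma 1, each has conditional probability at least an absolute constant $c$ for its own leaf. At least half the remaining leaves have $\int_Eg\le2^{1-d}$.

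By (4), $1+cv^2\ge c^22^{d-1}$ with probability at least $1/4$. Averaging over the random numbers, the same holds for some fixed path. Since $\log2/\log9>0.3$, the result follows for large $t$. ∎

**Proof of Theorem 2:** We answer the calls while changing $W$ consistently with all earlier answers, as in the resisting oracles of [11].

*Admissible functions.* Put $m=2\log B$, and write $W^*$ for the convex conjugate. Call $W$ *admissible* if it is convex, even in each coordinate, and satisfies

$$|y|^2/4\le W(y)\le e^{2B}|y|^2, \tag{25}$$

$$\frac{y'\xi}B-1\le W(y)\le\Bigl(1-\frac1B\Bigr)y'\xi+1\qquad\text{for all }\xi\in\partial W(y). \tag{26}$$

Then $A_W\in\mathcal K_t$. We start from the admissible function $|y|^2/4$. Property (26) passes to the conjugate, because $W(y)+W^*(\xi)=y'\xi$. It also passes to the maximum of two finite convex functions, whose subgradients are convex combinations of those of the active functions.

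For each call we keep a *record* consisting of $y$ and $\xi$ from (22), together with

$$h=W(y),\qquad h^*=W^*(\xi),\qquad K=1+y'\xi=1+h+h^*.$$

A function *fits* the record if it has value $h$ and subgradient $\xi$ at $y$. Equivalently, its conjugate has value $h^*$ and subgradient $y$ at $\xi$. By (22), it then gives the same answer. From (25) and (26),

$$|y|^2\le4h,\qquad|\xi|^2\le4e^{2B}h^*,\qquad K\le2B\min(1+h,\,1+h^*). \tag{27}$$

We also keep disjoint intervals $[\alpha_j,\beta_j]\subset[-B,0]$ for $j=1,\dots,n$. Their lengths $L_j$ start at $B/(2n)$, and the intervals only shrink. Between calls, coordinate $j$ is *live* if $L_j\ge L_0:=32nm$; the other coordinates are ignored from then on. We maintain, for every record and every live $j$,

$$|y_j|\le e^{\alpha_j}K,\qquad|\xi_j|\le e^{-\beta_j}K. \tag{28}$$

Say that $W$ has *width* $e^u$ in coordinate $j$ if $W(e^ue_j)\le1$ and $W^*(e^{-u}e_j)\le1$. By Fenchel's inequality, a record made from such a $W$ satisfies

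$$|y_j|\le e^uK,\qquad|\xi_j|\le e^{-u}K. \tag{29}$$

*Resetting a width.* Let $W$ be admissible and fit all records. Let $j$ be live and $u\in[\alpha_j+m,\beta_j-m]$. With $\psi(r)=(|r|^{1+2/B}-1)_+$, define $\tilde W$ by

$$W_1(y)=\max\{W(y),\psi(e^{-u}y_j)\},\qquad\tilde W^*(\xi)=\max\{W_1^*(\xi),\psi(e^u\xi_j)\}. \tag{30}$$

We claim that $\tilde W$ is admissible, has width $e^u$ in coordinate $j$, keeps the widths of the other coordinates, and fits all records.

The function $\psi$ satisfies (26) and $\psi(r)\le r^2$. Since $-B\le u\le0$, this gives admissibility. The width in coordinate $j$ follows from $\psi(r)\ge|r|-1$ and $\psi(1)=0$. By evenness, the restrictions of a function to $\{y_j=0\}$ and of its conjugate to $\{\xi_j=0\}$ are conjugate to each other. Each operation in (30) leaves one of them unchanged, hence both, so the other widths are kept.

For the fit, it suffices that $\psi(e^{-u}y_j)\le h$ and $\psi(e^u\xi_j)\le h^*$ at every record. Let $r=e^{-u}|y_j|$. By (27) and (28), $r\le e^{-m}K\le2(1+h)/B$.

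- If $r\le e^{5B}$, then $r^{1+2/B}\le e^{10}r\le1+h$ for large $B$.
- If $r>e^{5B}$, then $h\ge e^{-2B}r^2/4\ge r^{3/2}\ge\psi(r)$.

The same inequalities hold for $r=e^u|\xi_j|$ with $h^*$ in place of $h$. This proves the claim. We also note from (30) that

$$\tilde W\le\max\{W,\psi(e^{-u}y_j)\},\qquad\tilde W^*\le\max\{W^*,\psi(e^u\xi_j)\}. \tag{31}$$

*Answering a call.* At most one live interval contains $\frac12\log\lambda_0$ in its interior. Cut it there and keep the longer part. Each live coordinate is now of the *first kind*, with $\lambda_0\le e^{2\alpha_j}$, or of the *second kind*, with $\lambda_0\ge e^{2\beta_j}$. Using the lengths after this cut, put $\delta_j=L_j/(4n)\ge4m$ and

$$H_j=|w_j|e^{-\alpha_j}\ \text{ (first kind)},\qquad H_j=|w_j|e^{\beta_j}/\lambda_0\ \text{ (second kind)}.$$

Among the live $j$ with $H_j>e^{\delta_j}$, if there are any, let $i$ have the largest $H_j$.

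Reset each coordinate of the first kind to width $e^{\beta_j-m}$, and each of the second kind to width $e^{\alpha_j+m}$. Then reset $i$ once more, to the opposite end: to $e^{\alpha_i+m}$ for the first kind and to $e^{\beta_i-m}$ for the second. Answer with the resulting $W$.

For live $j\ne i$ the new interval is $[\alpha_j+\delta_j,\beta_j-\delta_j]$. For $i$ it is

$$[\alpha_i+m,\ \alpha_i+\delta_i-m]\ \text{ (first kind)},\qquad[\beta_i-\delta_i+m,\ \beta_i-m]\ \text{ (second kind)}.$$

Old records still satisfy (28), and we now check the new one. In this check $\alpha_j,\beta_j$ denote the endpoints used to define $H_j$.

If $K>t$, then (27) gives $|y|\le e^{-B}K$ and $|\xi|\le K$, so (28) holds for any subinterval of $[-B,0]$.

Suppose $K\le t$. Then $\lambda\le\lambda_0+e^{-3B}$ by (23). So $\lambda\le2e^{2\alpha_i}$ if $i$ is of the first kind, and $\lambda\le2\lambda_0$ if it is of the second. Writing $e^u$ for the width of coordinate $i$, (23) and (29) give $|w_i|\le K(e^u+\lambda e^{-u})$. For either kind this yields

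$$H_i\le3e^mK. \tag{32}$$

By the choice of $i$, it follows that $H_j\le e^{\delta_j}K$ for every live $j$. This is also true when there is no $i$, since $K\ge1$.

For $j\ne i$ of the first kind, $|y_j|\le|w_j|\le e^{\alpha_j+\delta_j}K$, and $|\xi_j|\le e^{-\beta_j+m}K$ by (29). For $j\ne i$ of the second kind, $|\xi_j|\le|w_j|/\lambda_0\le e^{-\beta_j+\delta_j}K$, and $|y_j|\le e^{\alpha_j+m}K$ by (29). So (28) holds for their new intervals.

Let $i$ be of the first kind. The bound on $y_i$ is (29). Put $v=\alpha_i+\delta_i$. Before the last reset we had $W(e^ve_i)\le1$, because $v\le\beta_i-m$. After it, (31) and (32) give

$$W(e^ve_i)\le e^{2+\delta_i-m}\le e^{2-m}H_i\le3e^2K.$$

Fenchel's inequality now gives $e^v|\xi_i|\le3e^2K+h^*\le e^mK$, which is the required bound on $\xi_i$.

Let $i$ be of the second kind. The bound on $\xi_i$ is (29). With $v=\beta_i-\delta_i$, the second half of (31) gives $W^*(e^{-v}e_i)\le3e^2K$ in the same way. Hence $e^{-v}|y_i|\le e^mK$, and (28) is proved.

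*Counting.* Let $\Psi=\prod_j\max(1,L_j/L_0)$. In one call, the initial cut multiplies $\Psi$ by at least $1/2$. The coordinates $j\ne i$ contribute a factor of at least $(1-1/(2n))^n\ge1/2$. Coordinate $i$ contributes at least $1/(8n)$, because $\delta_i-2m\ge\delta_i/2$. Every transcript is consistent with a set in $\mathcal K_t$, so the procedure returns some $g$ within $N$ calls. At that time

$$\Psi\ge\Bigl(\frac B{2nL_0}\Bigr)^n(32n)^{-N}. \tag{33}$$

For each live $j$, let $u_j$ range over a grid of spacing 1 in $[\alpha_j+m,\beta_j-m]$. There are at least $\Psi$ such vectors $u$. Resetting gives, for each of them, an admissible $W_u$ with widths $e^{u_j}$ that fits all records. The procedure returns the same $g$ for all these sets.

For $W_u$, the numbers $r_j$ of Lemma 1 are at most $\sqrt8$ by (25). For live $j$ they satisfy $e^{u_j}\le r_j\le3e^{u_j}$, because $W_u(e^{u_j}e_j)\le1$ and $W_u(re_j)\ge re^{-u_j}-1$. Hence the event

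$$E_u=\bigl\{e^{u_j}/(2n)<|y_j|\le e^{u_j}/n\ \text{ for all live }j\bigr\}$$

has conditional probability at least $c_p$ given $A_{W_u}$. These events are disjoint, so one of them has $\int_{E_u}g\le1/\Psi$. Now (4) and (33) give (18). ∎

## References

[1] Ahn, D. and Zheng, L. (2023) Conditional Importance Sampling for Convex Rare-Event Sets. *Proceedings of the 2023 Winter Simulation Conference.*

[2] Betke, U. and Henk, M. (1993) Approximating the Volume of Convex Bodies. *Discrete Comput. Geom.* **10**, 15-21.

[3] Botev, Z. (2017) The Normal Law under Linear Restrictions: Simulation and Estimation via Minimax Tilting. *J. Roy. Statist. Soc. B* **79**, 125-148.

[4] Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023) Query Lower Bounds for Log-Concave Sampling. arXiv:2304.02599.

[5] Chewi, S., Gerber, P., Lu, C., Le Gouic, T. and Rigollet, P. (2021) The Query Complexity of Sampling from Strongly Log-Concave Distributions in One Dimension. arXiv:2105.14163.

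[6] Gao, F., Guibas, L., Kirkpatrick, D., Ramshaw, L. and Saxe, J. (1993) Finding Extrema with Unary Predicates. *Algorithmica* **9**, 591-600.

[7] Hesterberg, T. (1995) Weighted Average Importance Sampling and Defensive Mixture Distributions. *Technometrics* **37**, 185-194.

[8] Iyengar, S. (1991) Importance Sampling for Tail Probabilities. Stanford University Statistics Department Tech. Report 440.

[9] Li, M., Reimann, H., Schorlepp, T. and Stadler, G. (2026) Beyond Exponential Tilting: Sharp Asymptotics and Improved Importance Sampling for Rare Events. arXiv:2610.27434.

[10] Nagaraj, K., Xu, J., Pasupathy, R. and Ghosh, S. (2016) Efficient Estimation in the Tails of Gaussian Copulas. arXiv:1607.01375.

[11] Nemirovsky, A. and Yudin, D. (1983) *Problem Complexity and Method Efficiency in Optimization.* Wiley. New York.

[12] Wang, Q., Katsevich, A. and Tong, S. (2026) Geometry-Informed Importance Sampling for Rare Events. arXiv:2610.27442.

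**Key words:** Importance sampling, convex sets, nearest points, Mills' ratio, oracle complexity.

**Abstract:** We count the exact nearest-point computations needed to build a sampling density with a prescribed coefficient of variation for the normal probability of a convex set. In fixed dimension $p\ge2$, a number doubly logarithmic in the reciprocal of Mills' ratio suffices for every closed convex set with an interior point. For sets at distance $t$ that contain a fixed paraboloid at their nearest point, order $\log\log t$ is necessary in the worst case, even with randomization. For deterministic procedures, the coefficient of $\log\log t$ lies between two constants that are both asymptotic to $p/\log p$ as $p\to\infty$.
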